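# THE WORST-CASE GENERALIZATION ERROR OF NON-CONTRASTIVE SELF-SUPERVISED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many non-contrastive self-supervised methods drive the correlation matrix of their features toward the identity. An earlier analysis proposed a bound on the resulting nearest-centroid error in terms of the correlation loss, the dimension $d$, the number of classes $K$ and the class diameter $\varepsilon$. We show that this bound is false and prove a replacement under the same assumptions. For balanced classes we determine the worst-case error as a function of $K/d$, $\varepsilon$ and the loss per dimension, constants included, except in the window $2-6\varepsilon^2<K/d<2-\varepsilon^2$. For tight classes the critical dimension is $K/2$. Above it the error vanishes linearly with the loss, and below it a vanishing loss is compatible with error tending to one. We then replace the diameter assumption by an average variance, keep the exact leading term, and obtain a few-shot guarantee that does not grow with $K$.

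## 1 INTRODUCTION

Self-supervised learning trains an encoder without labels by making augmented views of a sample agree. Some mechanism must stop the encoder from becoming constant. Contrastive methods use negative samples. Non-contrastive methods use an asymmetric architecture or a penalty on the correlation matrix $\Lambda$ of the features.

The manuscript *Exploring Generalization of Non-Contrastive Self-Supervised Learning* (Anonymous, n.d.) asks what the loss $\mathcal L_{cor}=\|\Lambda-I_d\|^2$ guarantees about downstream classification. Its main result, Theorem 3, is an upper bound on the error for features on a sphere whose classes have relative diameter below $\varepsilon$. That bound does not hold. For example, it can promise an error below $0.022$ when the true error exceeds $0.99$.

We determine what the loss does guarantee. For balanced classes, $\varepsilon\le1/3$ and $K/d\le2-6\varepsilon^2$, one consequence of our main theorem is

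$$Er(f)\le\frac{2Kd\,\mathcal L_{cor}}{K^2\mathcal L_{cor}+d\,\big((2-\varepsilon^2)d-K\big)^2}.$$

The full theorem allows arbitrary class probabilities. For balanced classes in this range it is asymptotically attained at every feasible loss. When $K/d\ge2-\varepsilon^2$, no nontrivial guarantee in terms of $K/d$, $\varepsilon$ and $\mathcal L_{cor}/d$ exists at any positive loss.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the error bounds and transfers them to the Barlow Twins loss. Section 5 gives the counterexample and the matching lower bounds. Proofs are in the appendix.

## 2 RELATED WORKS

### 2.1 Contrastive Self-Supervised Learning

SimCLR (Chen et al., 2020) repels views of different samples. BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) use a predictor and a stop-gradient instead. Barlow Twins (Zbontar et al., 2021) penalizes the distance between the cross-correlation of two views and the identity. Our bounds concern the normalized features, however they were trained.

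### 2.2 Theoretical Analysis for Contrastive Learning

Apart from Anonymous (n.d.), whose setting we adopt, the closest work is Huang et al. (2023). They bound the nearest-centroid error once every pair of centroids is separated, and derive separation from the cross-correlation loss. For balanced classes, their estimate cannot certify separation when $d<K$. At $d=K$ it needs a total loss below $1/2$. Our bound is small for any loss $o(d)$, and it reaches down to $d\approx K/2$. Duan et al. (2025) give finite-sample guarantees for a related objective. Cao et al. (2025) also study the dimension needed by non-contrastive learning. We have not seen the full text of that article, and our remarks on correctness concern only the anonymous manuscript.

A second line of work sums pairwise error bounds over rival classes. Galanti et al. (2022) use variances divided by squared centroid distances, and Luthra et al. (2026a) refine the leading term to a directional variance. For unit-norm features with common class variance $v$ and $n$ labels per class, the latter bound still contains a term of at least $(K-1)v/(2n)$. Our Theorem 4 has no such factor $K$, although directional bounds can be better when the total variance is large. Luthra et al. (2026b) treat binary tasks with whitened features.

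Our lower bounds borrow two ideas. One is the water-filling form of minimizers of the frame potential (Benedetto & Fickus, 2003; Casazza et al., 2006). The other is the skewed two-point distribution that is extremal in Cantelli's inequality, which Luthra et al. (2026a) use for a single pair of classes.

## 3 PROBLEM FORMULATION

A sample $x$ has a latent class $Y\in[K]$, with $p_k=\mathbb P[Y=k]>0$. Its views $\hat x,\hat x_1,\hat x_2$ are i.i.d. given $x$. The encoder takes values in $\mathbb R^d$ and satisfies $\|f\|^2=d$. Writing $\mathbb E_k$ for expectation given $Y=k$, put

$$U=f(\hat x)/\sqrt d,\qquad m_k=\mathbb E_kU,\qquad s_k=\|m_k\|^2.$$

The classifier is $G=\arg\min_k\|U-m_k\|$, with any tie-breaking rule, and $Er(f)=\mathbb P[G\ne Y]$. The *diameter assumption* is

$$\|U-U'\|\le\varepsilon\quad\text{for any two views from the same class.}\tag{1}$$

Matrix norms are Frobenius norms. With $\Lambda=\mathbb E[f(\hat x)f(\hat x)^T]$ and $C=\mathbb E[f(\hat x_1)f(\hat x_2)^T]$, the losses are

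$$\mathcal L_{cor}=\|\Lambda-I_d\|^2,\qquad \mathcal L_{BT}=\sum_i(1-C_{ii})^2+\lambda\sum_{i\ne j}C_{ij}^2 .$$

Under (1), Anonymous (n.d., Theorem 3) claims

$$Er(f)\le\frac{2\mathcal L_{cor}/d^2+2\varepsilon^4+(K-d)/d^2}{(1-\sum_kp_k^2)(1-4\varepsilon+\varepsilon^2)^2}.\tag{2}$$

The argument there needs $\varepsilon<2-\sqrt3$. Our range $\varepsilon\le1/3$ contains this one.

We use the normalized parameters

$$p=\min_kp_k,\qquad w_k=\frac{p_k}{p},\qquad \tau=\frac1{pd},\qquad \ell=\frac{\mathcal L_{cor}}d .$$

For *balanced* classes, meaning $p_k=1/K$, we have $w_k=1$ and $\tau=K/d$. Finally, $x_+=\max(x,0)$, and functions of a symmetric matrix act on its eigenvalues.

## 4 GENERALIZATION ANALYSIS

### 4.1 Error Rate Theorem

We start with two classes. The more mass one loses to the other, the closer their centroids must be.

**Theorem 1.** *Assume (1) and let $c=1-\varepsilon^2/2$. Then $s_k\ge c$ for all $k$. If $\mathbb P[G=j\mid Y=k]=e>0$ for some $j\ne k$, then*

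$$m_k^Tm_j\ge c-2\varepsilon^2(1-e)^2 .$$

Next we charge the crowding around each centroid to the loss. For $t\ge0$ define

$$g_t(x)=\frac{(x-t)_+^2}{x},\qquad B=\sum_kw_km_km_k^T,\qquad H(t)=p\operatorname{tr}(B-tI)_+^2,$$

with $g_t(0)=0$. Since $g_t'(x)=(1-t^2/x^2)_+$, the function $g_t$ is convex, nondecreasing and 1-Lipschitz on $[0,\infty)$.

**Theorem 2.** *For $m_k\neq0$ let $\sigma_k=\sum_jw_j(m_j^Tm_k)^2/s_k$. For every $t\ge0$,*

$$\sum_{k:\,m_k\ne0}p_ks_k\,g_t(\sigma_k)\ \le\ H(t)\ \le\ \tau\ell+\frac{(\tau-t)^2}{\tau}.$$

When $d<K$, many centroids overlap simply for lack of room. The level $t$ discounts this harmless overlap. An error, in contrast, forces $\sigma_k$ up to nearly $2$.

For $0<c\le1$ define

$$b_c(t)=p\sum_k(cw_k-t)_+^2,\qquad D_c(t)=\tfrac12(2c-t)_+^2-(c-t)_+^2 .$$

Here $b_c$ is the contribution of the classes when none are confused, and $D_c$ is the additional cost per unit of error. For $t<2c$ we have $D_c(t)>0$, and we set

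$$\mathcal E_c(t)=\frac{\tau\ell+(\tau-t)^2/\tau-b_c(t)}{D_c(t)} .$$

**Theorem 3 (error rate theorem).** *Assume (1) with $0<\varepsilon\le1/3$, and let $c=1-\varepsilon^2/2$. For all $d$, $K$ and class probabilities,*

$$b_c(t)+D_c(t)\,Er(f)\le\tau\ell+\frac{(\tau-t)^2}{\tau}\qquad\text{for }0\le t\le2-6\varepsilon^2.\tag{3}$$

*In particular, if $\tau\le2-6\varepsilon^2$, then*

$$\boxed{\,Er(f)\le\min_{0\le t\le\tau}\mathcal E_c(t).\,}\tag{4}$$

*With $c$ replaced by $c'=1-5\varepsilon^2/2$, inequality (3) holds for every $t\ge0$.*

Two closed forms follow. The first suits $d\le K$ and the second suits $d\gg K$.

**Corollary 1.** *Under the hypotheses of (4),*

$$Er(f)\le\frac{2\tau\ell}{\tau^2\ell+(2c-\tau)^2}\qquad\text{and}\qquad Er(f)\le\frac1p\left(\frac{\mathcal L_{cor}+d}{c^2d^2}-\sum_kp_k^2\right).$$

*For balanced classes, the first bound equals (4) whenever it is at most $1$ and $\tau^2\ell\le(\tau-c)(2c-\tau)$.*

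Assumption (1) forbids even one outlying view. The next theorem removes it and also allows the centroids to be estimated.

**Theorem 4.** *Do not assume (1). Let $z_1,\dots,z_K\in\mathbb R^d$ be arbitrary, let $Er_z$ be the error of $\arg\min_k\|U-z_k\|$, and put $v_z=\mathbb E\|U-z_Y\|^2$ and $\bar w=\max_kw_k$. For $0\le t<2$,*

$$Er_z\le\mathcal E_1(t)+\frac{2A(\bar w+1-t)}{D_1(t)}\,v_z,$$

*where $A=9$ in general and $A=5$ if $z_k=m_k$ for all $k$.*

Let $v=\mathbb E\|U-m_Y\|^2$ be the average within-class variance. Since $(2-t)/D_1(t)\le2/\min(1,2-t)$, balanced classes with $d>K/2$ satisfy

$$Er(f)\le\min_{0\le t\le\tau}\mathcal E_1(t)+\frac{20\,v}{\min(1,\,2-K/d)}.\tag{5}$$

If $z_k$ is the average of $n$ independent labeled features from class $k$, then $\mathbb Ev_z=(1+1/n)v$. So the expected $n$-shot error obeys (5) with $36(1+1/n)$ in place of $20$. This holds even for one label per class.

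### 4.2 Loss Analysis

Barlow Twins penalizes $C$ rather than $\Lambda$. With $\lambda=1$, passing from one to the other costs nothing.

**Corollary 2.** *For $t\le\tau$, Theorems 2–4 remain true with $\ell$ replaced by $\mathcal L_{BT}/(d\min(1,\lambda))$. So do (4), (5) and Corollary 1, with $\mathcal L_{cor}$ read as $d\ell$.*

For SimSiam and BYOL the theorems apply with the value of $\mathcal L_{cor}$ that training reaches. We make no claim about their training dynamics.

## 5 WORST-CASE EXAMPLES

We test the bounds on explicit distributions. Any distribution of $(U,Y)$ with $\|U\|=1$ is an instance of Section 3: take $x=(U,Y)$, the identity augmentation and $f(x)=\sqrt d\,U$. The classes are disjoint, $f$ is Lipschitz, and $C=\Lambda$.

**A counterexample to (2).** For $\beta,\eta\in(0,1)$, let

$$X=\begin{cases}\eta&\text{with probability }\beta,\\-\beta\eta&\text{with probability }1-\beta.\end{cases}\tag{6}$$

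Then $\mathbb EX=\beta^2\eta>0$, although $X$ is negative with probability $1-\beta$. Take $d\ge2$ and $K=2d$ balanced classes $(i,\pm)$, $i\in\mathbb Z_d$, with features

$$U=\sqrt{1-X^2}\,\mathbf e_i\pm X\mathbf e_{i+1}.$$

The cross terms cancel between the two signs, so $\Lambda=I_d$ exactly. The class diameters tend to $0$ with $\eta$. The centroids of $(i,+)$ and $(i,-)$ differ only in coordinate $i+1$, where they equal $\pm\mathbb EX$. A view with $X<0$ is strictly closer to the wrong one, so $Er(f)\ge1-\beta$.

The right side of (2), however, tends to $2/(K-1)$ as $\varepsilon\to0$. For $K=100$ and $\varepsilon=0.01$ it is below $0.022$. Padding $U$ with zeros refutes (2) for every even $K\ge6$ and every $d\ge K/2$: then $\mathcal L_{cor}=2d^2/K-d$, and the limit is at most $4/(K-1)$.

The faulty step is equation (28) of that manuscript. It replaces the event that *some* rival class is close by the event that a *random* rival is close. For balanced classes, a union bound repairs this at the price of a factor $K-1$, giving

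$$\frac{2\tau\ell+2K\varepsilon^4+\tau(\tau-1)}{(1-4\varepsilon+\varepsilon^2)^2}.\tag{7}$$

Unlike (4), this expression grows with $K$ and stays positive at zero loss when $d\le K$.

**Matching lower bounds.** Solving (3) for the loss leads to

$$\Psi_c(e)=\max_{0\le t\le\tau}\left\{\frac{b_c(t)+eD_c(t)}{\tau}-\Big(1-\frac t\tau\Big)^2\right\}.$$

Bound (4) is equivalent to $\ell\ge\Psi_c(Er(f))$. By *replication* we mean replacing $d$ by $Nd$, and each class probability $p_k$ by $N$ copies of $p_k/N$. This leaves $\tau$, $b_c$ and $\Psi_c$ unchanged.

**Theorem 5.** *Fix $d$, $p_1,\dots,p_K$ and $\gamma>0$. After a suitable replication, the following instances exist.*

*(a) Let $0<\varepsilon\le1$, $c=1-\varepsilon^2/2$ and $0\le e\le\sum_{k:\,p_k=p}p_k$. There is an instance with class diameters below $\varepsilon$ such that*

$$Er(f)\ge e-\gamma,\qquad \ell\le\Psi_c(e)+\gamma .$$

*(b) Let the classes be balanced, $1\le\tau<2$ and $0\le e\le1$. There is an instance with*

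$$Er(f)\ge e-\gamma,\qquad\ell\le\gamma,\qquad v\le e(1-\tau/2)+\gamma .$$

For balanced classes, part (a) covers every $e\in[0,1]$. Take the worst case over all sizes with a given ratio $\tau=K/d$, allowing a vanishing slack in the loss. For $\varepsilon\le1/3$, Theorems 3 and 5 give three regimes.

1. If $\tau\le2-6\varepsilon^2$, losses below $\Psi_c(0)$ cannot occur. At every other loss, the worst-case error is exactly the right side of (4), capped at $1$.
2. If $\tau\ge2-\varepsilon^2$, the worst-case error is $1$ at every loss. Indeed $b_c+D_c=c\,g_t(2c)\le g_t(\tau)$, so $\Psi_c(1)=0$.
3. In between, the least loss compatible with error $e$ lies in $[\Psi_{c'}(e),\Psi_c(e)]$. Here we determine the answer only up to replacing $\varepsilon$ by $\sqrt5\,\varepsilon$.

For example, with $\varepsilon=0.2$ and $\ell=0.01$ the values are as follows. At $K=100$, the repaired bound (7) exceeds $1$ at each of these ratios.

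| $K/d$ | 1 | 5/4 | 3/2 | 5/3 | 2 |
|---|---|---|---|---|---|
| Worst-case error | 0.021 | 0.048 | 0.128 | 0.293 | 1 |

Both terms of (5) are needed. Part (a) with $\varepsilon\to0$ shows that the first is exact. Part (b) gives error $\min\{1,2v/(2-\tau)\}$ at vanishing loss, so for $K/2<d\le K$ the coefficient of $v$ is optimal within a factor of $10$.

A different downstream classifier would not move the threshold. Setting $\eta=0$ in the proof of Theorem 5 makes paired classes identically distributed, and then every classifier built on $f$ has error at least $e/2-\gamma$.

## 6 CONCLUSION

For balanced classes of small diameter, we have found the worst-case error allowed by a given correlation loss, outside a window of width $5\varepsilon^2$ in $K/d$. The worst representations merge classes in pairs, which is why the critical dimension is $K/2$. The same leading term holds under an average variance condition and with estimated centroids. The exact value inside the window remains open. So does the exact value for unbalanced classes once the error exceeds the total probability of the rarest classes.

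## REFERENCES

Anonymous. Exploring generalization of non-contrastive self-supervised learning. Manuscript, n.d.

J. J. Benedetto and M. Fickus. Finite normalized tight frames. *Advances in Computational Mathematics*, 18:357–385, 2003.

Z. Cao, L. Huang, T. Wang, Y. Wang, J. Shi, A. Zhu, T. Shi, and H. Snoussi. Understanding the dimensional need of noncontrastive learning. 2025.

P. G. Casazza, M. Fickus, J. Kovačević, M. T. Leon, and J. C. Tremain. A physical interpretation of tight frames. In *Harmonic Analysis and Applications*. Birkhäuser, 2006.

T. Chen, S. Kornblith, M. Norouzi, and G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

X. Chen and K. He. Exploring simple Siamese representation learning. *CVPR*, 2021.

C. Duan, Y. Jiao, H. Lin, W. Ma, and J. Z. Yang. Adv-SSL: Adversarial self-supervised representation learning with theoretical guarantees. *NeurIPS*, 2025.

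T. Galanti, A. György, and M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022.

J.-B. Grill et al. Bootstrap your own latent: A new approach to self-supervised learning. *NeurIPS*, 2020.

A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, 76:620–630, 1954.

W. Huang, M. Yi, X. Zhao, and Z. Jiang. Towards the generalization of contrastive self-supervised learning. *ICLR*, 2023.

A. Luthra, Y. Salunkhe, and T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026a.

A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026b.

J. Zbontar, L. Jing, I. Misra, Y. LeCun, and S. Deny. Barlow Twins: Self-supervised learning via redundancy reduction. *ICML*, 2021.

## 7 APPENDIX

### A PROOF OF THEOREM 1

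For independent $U,U'$ from class $k$, assumption (1) gives $U^TU'\ge c$. Hence $s_k=\mathbb E[U^TU']\ge c$.

Let $h=\|m_k-m_j\|/2$. If $h>0$, consider the signed distance to the bisecting hyperplane,

$$y(u)=\Big(u-\frac{m_k+m_j}2\Big)^T\frac{m_k-m_j}{2h}.$$

In class $k$ we have $y(U)\le0$ with probability at least $e>0$. As $y$ is 1-Lipschitz, (1) gives $y(U)\le\varepsilon$ throughout the class. Thus $h=\mathbb E_ky(U)\le(1-e)\varepsilon$, which is also true if $h=0$. The claim follows from $m_k^Tm_j=(s_k+s_j)/2-2h^2$. ∎

### B PROOF OF THEOREM 2

Let $M=\sum_ix_ix_i^T$ for nonzero vectors $x_i$. For a unit vector $u$, Jensen's inequality in an eigenbasis of $M$ gives $u^Tg_t(M)u\ge g_t(u^TMu)$. Therefore

$$\operatorname{tr}(M-tI)_+^2=\operatorname{tr}\big(Mg_t(M)\big)\ge\sum_i\|x_i\|^2g_t\!\left(\frac{x_i^TMx_i}{\|x_i\|^2}\right)\ge\sum_i(\|x_i\|^2-t)_+^2,\tag{8}$$

where the last step uses $x_i^TMx_i\ge\|x_i\|^4$. The first inequality in (8), with $x_k=\sqrt{w_k}\,m_k$, is the lower bound on $H(t)$.

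For the upper bound, note that $B\preceq\sum_kw_k\mathbb E_k[UU^T]=\tau\Lambda$. Ordered eigenvalues are monotone under $\preceq$, so $H(t)\le p\|\tau\Lambda-tI\|^2$. Since $\operatorname{tr}(\Lambda-I)=0$ and $pd=1/\tau$,

$$p\|\tau\Lambda-tI\|^2=p\big(\tau^2\mathcal L_{cor}+d(\tau-t)^2\big)=\tau\ell+\frac{(\tau-t)^2}\tau.\tag{9}$$

∎

### C PROOF OF THEOREM 3

Write $g=g_t$, $e_k=\mathbb P[G\ne k\mid Y=k]$ and

$$\hat\sigma_k=s_k+\sum_{j\ne k}\frac{(m_j^Tm_k)^2}{s_k}\ \ge\ c .$$

The condition $\varepsilon\le1/3$ gives $\varepsilon^2\le2c/17$. We claim that for $0\le t\le2-6\varepsilon^2$,

$$g(\hat\sigma_k)\ge e_k\,g(2c)+(1-e_k)\,g(c).\tag{10}$$

This is immediate if $e_k=0$.

Suppose class $k$ loses positive mass to at least two classes. Theorem 1 and the AM–GM inequality give

$$\hat\sigma_k\ge s_k+\frac{2(c-2\varepsilon^2)^2}{s_k}\ge2\sqrt2\,(c-2\varepsilon^2)\ge2\sqrt2\cdot\frac{13}{17}\,c>2c,$$

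and (10) follows by monotonicity.

Otherwise all of the mass $e_k$ goes to one class $j$. Put $a=1-e_k$. The same two tools give

$$\hat\sigma_k\ge2m_k^Tm_j\ge z:=2c-4\varepsilon^2a^2 .$$

*Case $t\le c$.* Here $g(2c)-g(c)=c-t^2/(2c)\ge c/2\ge4\varepsilon^2$. Since $g$ is 1-Lipschitz,

$$g(z)\ge g(2c)-4\varepsilon^2a^2\ge g(2c)-a\big(g(2c)-g(c)\big),$$

which gives (10).

*Case $c<t\le2-6\varepsilon^2$.* Here $g(c)=0$ and $2c-t\ge5\varepsilon^2$. With $u=\sqrt{e_k}$ we have $a(1+u)=1+u-u^2-u^3\le5/4$. Hence $\frac45a^2\le a/(1+u)=1-u$, and

$$z-t\ge(2c-t)\big(1-\tfrac45a^2\big)\ge(2c-t)\sqrt{e_k}.$$

As $0<z\le2c$, this yields $g(z)\ge e_kg(2c)$. The claim is proved.

Because all $w_j\ge1$ and $s_k\ge c$, we have $\sigma_k\ge cw_k+(\hat\sigma_k-c)$. Increments of a convex function are nondecreasing, so (10) gives

$$g(\sigma_k)\ge g(cw_k)+g(\hat\sigma_k)-g(c)\ge g(cw_k)+e_k\big(g(2c)-g(c)\big).$$

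Multiply by $p_ks_k\ge p_kc$ and sum over $k$. We have

$$\sum_kp_kc\,g(cw_k)=b_c(t),\qquad c\big(g(2c)-g(c)\big)=D_c(t),\qquad\sum_kp_ke_k=Er(f).$$

Theorem 2 now gives $b_c(t)+D_c(t)Er(f)\le H(t)$, and hence (3) and (4).

For the last assertion, note that $c'=c-2\varepsilon^2\le s_k$. Whenever $e_k>0$, Theorem 1 and AM–GM give $\hat\sigma_k\ge2c'$. So (10) holds with $c'$ for every $t\ge0$, and the rest of the proof is unchanged. ∎

### D PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** The second bound is $\mathcal E_c(0)$.

For the first, monotonicity of $g_t$ gives $b_c(t)\ge(c-t)_+^2$. So the left side of (3) is at least $\frac12(2c-t)^2Er(f)$. Put $x=\tau Er(f)/2<1$, $a=2c-\tau>0$ and $y=\tau-t$. Then

$$x(a+y)^2-y^2\le\tau^2\ell\qquad\text{for }0\le y\le\tau .$$

The choice $y=xa/(1-x)$ is admissible because $c\,Er(f)\le1$. It gives $xa^2/(1-x)\le\tau^2\ell$, which rearranges to the first bound.

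For the equality statement, let $e\le1$ be the value of that bound, and put

$$Q(t)=b_c(t)+eD_c(t)-\frac{(\tau-t)^2}{\tau},\qquad t_*=\tau-\frac{\tau^2\ell}{a}.$$

By hypothesis $t_*\ge c$, so the computation above gives $Q(t_*)=\tau\ell$ and $Q'(t_*)=0$. The function

$$\tfrac12Q'(t)=1-\frac t\tau-\frac e2(2c-t)_+-(1-e)(c-t)_+$$

is concave and positive at $0$. Thus $t_*$ maximizes $Q$, which means that $\min_t\mathcal E_c(t)=e$. ∎

**Corollary 2.** Let $\bar f(x)=\mathbb E[f(\hat x)\mid x]$. Conditional independence of the views gives $C=\mathbb E[\bar f\bar f^T]$. By Jensen's inequality, $B\preceq\tau C$ and $\operatorname{tr}C\le d$. For $t\le\tau$,

$$H(t)\le p\|\tau C-tI\|^2=p\big(\tau^2\|C-I\|^2+2\tau(\tau-t)\operatorname{tr}(C-I)+d(\tau-t)^2\big).$$

The middle term is nonpositive, and $\|C-I\|^2\le\mathcal L_{BT}/\min(1,\lambda)$. The proofs of Theorems 3 and 4 use the loss only through the upper bound on $H(t)$. ∎

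### E PROOF OF THEOREM 4

We sample one view per class and merge the classes that these views confuse. The following lemma controls the cost of merging.

**Lemma 1.** *Consider a loopless directed graph on $[K]$ in which each vertex $k$ has at most one outgoing arc, $k\to\pi(k)$. There is a partition of $[K]$ into blocks $J$, with centers $o(J)\in J$, such that every vertex with an outgoing arc lies in a block of size at least two, and*

$$\sum_J\sum_{k\in J}p_k\|z_k-z_{o(J)}\|^2\le\sum_{k\to\pi(k)}p_k\|z_k-z_{\pi(k)}\|^2 .$$

*Proof.* To *settle* a vertex $k$, attach it to $\pi(k)$ if it has an outgoing arc and nothing has been attached to it. Otherwise declare it a center.

Repeatedly settle any vertex whose in-neighbors are all settled. Each remaining vertex then has a remaining in-neighbor, so the remaining vertices form disjoint cycles. Treat each cycle as follows.

- If some vertex on it already has an attachment, settle the cycle along its arcs, starting from that vertex.
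- If none does and the length is even, settle it along its arcs from any vertex. This splits it into pairs.
- If none does and the length is odd, let $k$ minimize $p_k$ on the cycle and let $j$ be its predecessor. Settle $\pi(k),\dots,j$ in order. These are evenly many vertices, so $j$ becomes a center. Attach $k$ to $j$.

Every vertex that receives an attachment is a center. Take as blocks the centers together with their attachments. A vertex with an outgoing arc is either attached or has an attachment, as required.

An attachment along an arc costs exactly that arc's term on the right side. The exceptional attachment on an odd cycle costs $p_k\|z_k-z_j\|^2\le p_j\|z_j-z_{\pi(j)}\|^2$, and the arc of the center $j$ is otherwise unused. ∎

*Proof of Theorem 4.* Draw one feature $U_k$ from each class $k$, independently. If $U_k$ is classified as $j\ne k$, draw the arc $k\to j$. In that case $\|z_k-z_j\|\le2\|U_k-z_k\|$. So the right side in Lemma 1 has expectation at most $4v_z$. The total probability $R$ of the classes in non-singleton blocks satisfies $\mathbb ER\ge Er_z$.

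For each block let $w_J=\sum_{k\in J}w_k$ and $m_J=\sum_{k\in J}w_km_k/w_J$. Features have unit norm, and the mean minimizes the expected squared distance. Hence

$$\Delta:=p\sum_Jw_J(1-\|m_J\|^2)\le\sum_J\sum_{k\in J}p_k\,\mathbb E_k\|U-z_{o(J)}\|^2 .$$

In general,

$$\mathbb E_k\|U-z_o\|^2\le3\,\mathbb E_k\|U-z_k\|^2+\tfrac32\|z_k-z_o\|^2 .$$

If $z_k=m_k$, both coefficients can be replaced by $1$. Therefore $\mathbb E\Delta\le Av_z$.

Let $F(x)=(x-t)_+^2$ on $[0,\bar w+1]$, continued beyond this interval by its tangent line. Then $F$ is convex, $F(0)=0$, $F(x)\le(x-t)_+^2$, and $F$ is $2(\bar w+1-t)$-Lipschitz. Since $\sum_Jw_Jm_Jm_J^T\preceq B$, inequality (8) gives

$$H(t)\ge p\sum_JF(w_J\|m_J\|^2)\ge\sum_J\sum_{k\in J}p_k\frac{F(w_J)}{w_J}-2(\bar w+1-t)\Delta .$$

The ratio $F(x)/x$ is nondecreasing and equals $g_t(x)$ for $x\le\bar w+1$. For a singleton block, $F(w_J)/w_J=g_t(w_k)$. For $k$ in a larger block we have $w_J\ge w_k+1$, so

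$$\frac{F(w_J)}{w_J}\ge g_t(w_k+1)\ge g_t(w_k)+g_t(2)-g_t(1)=g_t(w_k)+D_1(t).$$

Thus $H(t)\ge b_1(t)+D_1(t)R-2(\bar w+1-t)\Delta$. Take expectations and apply the upper bound of Theorem 2. ∎

### F PROOF OF THEOREM 5

We use the following case of the Schur–Horn theorem (Horn, 1954). If finitely many numbers in $[0,1]$ have integer sum $r$, they are the diagonal of a real orthogonal projection of rank $r$. Factoring the projection and rescaling shows that, for $t>0$, numbers in $[0,t]$ with sum $rt$ are the squared norms of vectors $x_i\in\mathbb R^r$ with $\sum_ix_ix_i^T=tI_r$.

**Lemma 2.** *Partition the classes into groups, and give each class a distribution on the unit sphere of $\mathbb R^N$. For a group $J$ let $S_J=\sum_{k\in J}w_k\mathbb E_k[UU^T]$, and put $h(t)=p\sum_J\operatorname{tr}(S_J-tI)_+^2$. One can place $N$ isometric copies of each group in $\mathbb R^{Nd}$ so that the replicated instance satisfies*

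$$\ell\le\max_{0\le t\le\tau}\big\{h(t)/\tau-(1-t/\tau)^2\big\}.$$

*Proof.* Let $\theta_\alpha$, with $\alpha=(J,a)$ and $a\in\mathbb Z_N$, be the eigenvalues of all the $S_J$. Their sum is $\sum_kw_k=\tau d$. We first find $t\in[0,\tau]$ and unit vectors $\xi_\alpha\in\mathbb R^d$ such that $T=\sum_\alpha\theta_\alpha\xi_\alpha\xi_\alpha^T$ satisfies

$$p\|T-tI\|^2=h(t).\tag{11}$$

When $\theta_\alpha=0$, the vector $\xi_\alpha$ is arbitrary. If at most $d$ eigenvalues are nonzero, give them orthonormal vectors and take $t=0$.

Otherwise $\sum_\alpha\min(\theta_\alpha,t)-dt$ is positive for small $t>0$ and nonpositive at $t=\tau$. Choose a zero $t\in(0,\tau]$. If $q$ eigenvalues exceed $t$, the others sum to $(d-q)t$. We have $q<d$, since more than $d$ eigenvalues are nonzero. Give the $q$ large eigenvalues orthonormal vectors. By the Schur–Horn theorem, arrange the others to contribute $tI$ on the orthogonal complement. This gives (11).

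For $i\in\mathbb Z_N$, embed copy $i$ of group $J$ by sending the $a$-th vector of an orthonormal eigenbasis of $S_J$ to $\xi_{J,a}\otimes\mathbf e_{i+a}$. The images are orthonormal, so this is an isometry. Summing over all copies gives $\tau\Lambda=T\otimes I_N$. The smallest class probability is now $p/N$, so (9) and (11) give $\tau\ell+(\tau-t)^2/\tau=h(t)$. ∎

*Proof of Theorem 5.* We may assume $\gamma<1$. Replicate first so that $2p\le\gamma/2$. Form $\lfloor e/(2p)\rfloor$ disjoint pairs among the classes of probability $p$, and leave all other classes as singleton groups. The paired classes have total probability $e'\in[e-\gamma/2,\,e]$.

Let $N=n+2$. Let $y$ be uniform on the $n+1$ unit vertices of a centered regular simplex in the span of $\mathbf e_1,\dots,\mathbf e_n$. For $s\in(0,1]$ put

$$V_s=\sqrt s\,\mathbf e_0+\sqrt{1-s}\;y .$$

This unit vector has variance $1-s$, and its support has squared diameter $2(1-s)(1+1/n)$. Its second-moment matrix is within $n^{-1/2}$ of $s\,\mathbf e_0\mathbf e_0^T$.

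A singleton class receives the distribution of $V_s$. The two classes of a pair receive

$$\sqrt{1-X^2}\,V_s\pm X\mathbf e_{n+1},$$

where $X$ is as in (6) with $\beta=\gamma/2$, independent of $V_s$. As in Section 5, a view with $X<0$ is strictly closer to its partner's centroid than to its own. This remains so after the groups are assembled by Lemma 2. Hence $Er(f)\ge(1-\beta)e'\ge e-\gamma$.

To evaluate $h$, note that $\big(\operatorname{tr}(S-tI)_+^2\big)^{1/2}$ is the distance from $S$ to the set of symmetric matrices $\preceq tI$. It is therefore 1-Lipschitz in $S$, uniformly in $t$ and in the dimension.

*(a)* Use $1-s=(1-c)\,n/(n+2)$ for every class. The squared diameter of $V_s$ is then $\varepsilon^2(n+1)/(n+2)$. So all class diameters are below $\varepsilon$ once $\eta$ is small enough in terms of $n$.

Let $n\to\infty$ and $\eta\to0$ in this way. Each $S_J$ approaches a rank-one matrix, with eigenvalue $cw_k$ for a singleton and $2c$ for a pair. Therefore $h(t)\to b_c(t)+e'D_c(t)$ uniformly on $[0,\tau]$. Since $D_c\ge0$ and $e'\le e$, Lemma 2 gives $\ell\le\Psi_c(e)+o(1)$.

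*(b)* Use $s=1$ for singletons and $s=\tau/2$ for pairs. In the same limit, $v\to e'(1-\tau/2)$ and, uniformly on $[0,\tau]$,

$$h(t)\to\frac{e'}2(\tau-t)^2+(1-e')(1-t)_+^2\le\frac{(\tau-t)^2}\tau .$$

The inequality uses $\tau<2$ and $g_t(1)\le g_t(\tau)$. Lemma 2 then gives $\ell\to0$. ∎
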